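# Minimal Points in Product Spaces for $G_\delta$ Cones and Borel Lattice Orders in Separable F-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a complete metric space and $Y$ a separable F-space ordered by a pointed convex cone $K$. We prove the minimal point theorem of Göpfert, Tammer and Zălinescu in $X\times Y$, with their sequential condition and a weaker boundedness condition, whenever $K$ is a $G_\delta$ set or induces a lattice order with Borel lattice operations. The points obtained are minimal in both components, although $Y$ need not carry any strictly increasing real function. In every infinite-dimensional Banach space the statement fails for some $\sigma$-compact pointed cone. In an arbitrary Banach space it holds for all pointed convex $G_\delta$ cones if and only if there is no strictly decreasing $\omega_1$-sequence of closed subspaces.

**Keywords:** *Minimal point theorems, Ekeland's variational principle, non-closed cones, vector lattices, Baire category*

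**AMS subject classification:** 49 J 53, 46 A 40, 90 C 29, 54 H 05

Throughout, $(X,d)$ is a nonempty complete metric space, $Y$ is a real separated topological vector space, $K\subset Y$ is a convex cone with $K\cap(-K)=\{0\}$, and $k^0\in K\setminus\{0\}$. We write $y_1\le y_2$ for $y_2-y_1\in K$, and $y_1<y_2$ if also $y_1\ne y_2$. As in [4], the product $X\times Y$ is partially ordered by

$$(x_1,y_1)\preceq(x_2,y_2)\qquad\text{iff}\qquad y_1+d(x_1,x_2)k^0\le y_2 .$$

For $A\subset X\times Y$, let $A(x)=\{y:(x,y)\in A\}$ and $P_Y(A)=\bigcup_xA(x)$. We say that $A$ has the *minimal point property* if below each of its points there is a $\preceq$-minimal point of $A$. An *F-space* is a topological vector space, not necessarily locally convex, whose topology comes from a complete translation invariant metric. The first uncountable ordinal is denoted by $\omega_1$.

Call $K$ *series closed* if it contains the sum of every convergent series of its elements. Call it *series pointed* if $\sum_nk_n=0$ with $k_n\in K$ forces all $k_n=0$. The first property implies the second, because $-k_m=\sum_{n\ne m}k_n$ and $K$ is pointed. If $Y$ is metrizable, then $K$ is series pointed exactly when

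$$K\cap L\ \text{ is dense in no closed linear subspace }\ L\ne\{0\}. \tag{1}$$

Indeed, the closed convex cone generated by the terms of a series with sum $0$ is a linear subspace. Conversely, if $K\cap L$ is dense in $L\neq\{0\}$, we start with $k_0\in K\cap L\setminus\{0\}$ and choose $k_n\in K\cap L$ so that $k_0+\dots+k_n$ is within $1/n$ of $0$. Condition (1) is the pointed case of the condition introduced by Sterna-Karwat [11] to obtain efficient points of compact sets.

Göpfert, Tammer and Zălinescu [4: Theorem 1] obtain the minimal point property from condition (H1) below and from the existence of a proper convex cone $B$ and a point $\widetilde y$ with

$$K\setminus\{0\}\subset\operatorname{int}B,\qquad P_Y(A)\cap(\widetilde y-\operatorname{int}B)=\emptyset. \tag{2}$$

The cone $B$ provides a strictly increasing real function on $Y$. Our approach needs no such function. If the minimal point property fails, then a section of $A$ contains an uncountable decreasing chain. In a separable metrizable space such a chain produces a nontrivial series in $K$ with sum $0$. Baire category arguments exclude these series for two large classes of cones.

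**Theorem 1.** *Let $A\subset X\times Y$ satisfy the following two conditions:*

(H0) *there is no sequence $(y_n)\subset P_Y(A)$ with $y_{n+1}+k^0\le y_n$ for all $n$;*

(H1) *whenever $((x_n,y_n))\subset A$ is $\preceq$-decreasing and $x_n\to x$, some $y\in A(x)$ satisfies $(x,y)\preceq(x_n,y_n)$ for all $n$.*

*Then $A$ has the minimal point property in each of the following cases:*

(a) *for every $x\in X$ there is a map $T$ from $A(x)$ into a separable metric space such that no strictly decreasing sequence $(y_n)_{n\ge0}\subset A(x)$ satisfies $Ty_n\to Ty_0$;*

(b) *$K$ is series pointed and every section $A(x)$ is separable and metrizable;*

(c) *$Y$ is a separable F-space and $K$ is a $G_\delta$ set;*

(d) *$Y$ is a separable F-space, $(Y,\le)$ is a vector lattice, not necessarily Archimedean, and the map $y\mapsto y^+=y\vee0$ is Borel measurable.*

**Proof.** *Step 1.* Let $((x_n,y_n))\subset A$ be decreasing. We claim that $(x_n)$ is a Cauchy sequence. Otherwise there are $\varepsilon>0$ and indices $p_0<q_0<p_1<q_1<\dots$ with $d(x_{p_j},x_{q_j})\ge\varepsilon$. Then

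$$y_{p_{j+1}}+\varepsilon k^0\le y_{q_j}+\varepsilon k^0\le y_{p_j}\qquad\forall\,j\ge0 .$$

For an integer $m\ge1/\varepsilon$, the sequence $(y_{p_{mj}})_j$ contradicts (H0). This proves the claim. By completeness and (H1), every decreasing sequence in $A$ has a lower bound in $A$.

*Step 2.* Suppose that no minimal point of $A$ lies below $(x_0,y_0)\in A$. We construct a strictly decreasing family $((x_\alpha,y_\alpha))_{\alpha<\omega_1}$ in $A$ by recursion. At a successor ordinal we use that the preceding point is not minimal. At a countable limit ordinal we apply Step 1 to an increasing cofinal sequence of indices.

For each $m\ge1$ there is $\beta_m<\omega_1$ such that $d(x_\alpha,x_{\beta_m})\le1/m$ for all $\alpha\ge\beta_m$. Indeed, otherwise we could select a decreasing sequence whose consecutive first components have distance greater than $1/m$, contrary to Step 1. Hence $x_\alpha$ is constant for $\alpha\ge\sup_m\beta_m$. After renumbering, we have shown, using only (H0) and (H1), that

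$$\text{some section }A(x)\text{ contains a strictly decreasing family }(y_\alpha)_{\alpha<\omega_1}. \tag{3}$$

*Step 3.* Assume (a), and let $T:A(x)\to Z$ be the map belonging to the section in (3). For $U$ in a countable base of $Z$ put $I_U=\{\alpha:Ty_\alpha\in U\}$. The union of those sets $I_U$ which are countable is countable, so we can take $\alpha_0<\omega_1$ outside it. Every neighbourhood of $Ty_{\alpha_0}$ then contains $Ty_\alpha$ for uncountably many $\alpha$. Thus there are $\alpha_0<\alpha_1<\dots$ with $Ty_{\alpha_n}\to Ty_{\alpha_0}$, which contradicts (a).

In case (b), the identity map of $A(x)$ satisfies (a), because $y_n\to y_0$ means that $\sum_n(y_n-y_{n+1})=0$. In cases (c) and (d), the cone is series closed by Proposition 3 below, whose proof is independent of this theorem. So (b) applies ∎

Theorem 1 contains [4: Theorem 1]. Every strictly increasing real function, in particular the functional $z_B$ of [4], can serve as $T$ in (a). Moreover, (2) implies (H0). Indeed, a sequence as in (H0) would satisfy

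$$\widetilde y-y_n\in(\widetilde y-y_0+nk^0)+K\subset\operatorname{int}B$$

for large $n$, because $k^0\in\operatorname{int}B$. The converse is false: take $K=\mathbb R^2_+$, $k^0=(1,1)$ and $P_Y(A)=\{(-n,0):n\in\mathbb N\}$.

When $X$ is not compact, (H0) is the weakest possible restriction on a set $M\subset Y$ in which $P_Y(A)$ is required to lie. Suppose that $M$ contains a sequence $(y_n)$ with $y_{n+1}+k^0\le y_n$. Take distinct points $x_j\in X$ without a convergent subsequence, and integers $n_{j+1}\ge n_j+d(x_j,x_{j+1})$. The set $\{(x_j,y_{n_j}):j\ge0\}\subset X\times M$ satisfies (H1) and (a), but has no minimal point.

The boundedness assumption and the form of the perturbation have been generalized considerably (cf. [5, 6, 10, 12, 14]). In particular, Step 1 verifies the hypothesis of a theorem of Hamel and Zălinescu [6: Theorem 3.7 in the arXiv version], which gives minimality in the first component. For minimality in both components, the product space theorems known to us use a strictly increasing real function, as in the Brézis–Browder principle [1], or modify the order so that a given functional becomes strictly increasing. Passing from sequences to maximal elements when well-ordered chains are countable, as in Step 2, is also a known idea; see Gajek and Zagrodny [3] and Turinici [15]. Our contribution is to establish this countability for the cones in (b)–(d), and to determine the limits of these cases.

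Real scalarization is not available in that generality. Consider $Y=L^p([0,1];\mathbb R^2)$ with $0<p<\infty$, ordered lexicographically almost everywhere. This is a vector lattice, and by dominated convergence

$$(f,g)^+=\lim_{n\to\infty}\big(f^+,\ (g+nf)^+-nf^+\big).$$

So the positive part is a pointwise limit of continuous maps, and (d) applies. Yet no real function $\phi$ is strictly increasing even on the constant functions with values in $[0,1]^2$. This is the classical obstruction for lexicographic orders: the intervals $(\phi(t,0),\phi(t,1))$, $t\in[0,1]$, would be nonempty and pairwise disjoint. Note also that (b) covers every pointed convex cone in a finite-dimensional space. There a convex set which is dense in a subspace equals that subspace, so (1) holds.

We next derive a variational principle of Ekeland's type. It requires no closedness of $K$, not even in the direction $k^0$, and its conclusion includes the minimality of $\overline y$ in $F(\overline x)$.

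**Corollary 2.** *Let $Y$ and $K$ be as in case* (c) *or* (d) *of Theorem 1. Let $F:X\rightrightarrows Y$ be upper semicontinuous with compact values, and let its graph satisfy* (H0). *Given $x_0\in X$ and $y_0\in F(x_0)$, there are $\overline x\in X$ and $\overline y\in F(\overline x)$ with*

$$\overline y+d(\overline x,x_0)k^0\le y_0$$

*and*

$$y\in F(x),\quad y+d(x,\overline x)k^0\le\overline y\quad\Longrightarrow\quad(x,y)=(\overline x,\overline y).$$

**Proof.** It suffices to verify (H1) for the graph of $F$. Let $((x_n,y_n))$ be a decreasing sequence in the graph with $x_n\to x$. A lower bound of a subsequence bounds the whole sequence. By upper semicontinuity and compactness we may therefore assume that $y_n\to y\in F(x)$. We may also assume that the numbers $\delta_j=d(x_j,x_{j+1})$ are summable. Since $K$ is series closed by Proposition 3,

$$y_n-y-\Big(\sum_{j\ge n}\delta_j\Big)k^0=\sum_{j\ge n}\big(y_j-y_{j+1}-\delta_jk^0\big)\in K .$$

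As $d(x,x_n)\le\sum_{j\ge n}\delta_j$, we obtain $(x,y)\preceq(x_n,y_n)$ ∎

We turn to the result on cones used above. Part (i) is essentially due to Fremlin and Talagrand [2], who considered convex $G_\delta$ sets; a proof for our setting is included. Part (ii) appears to be new. For total orders, the resulting absence of uncountable well-ordered chains is known from the theory of Borel linear orders (cf. [7]).

**Proposition 3.** *Let $Y$ be an F-space. The cone $K$ is series closed in each of the following cases:*

(i) *$K$ is a $G_\delta$ set;*

(ii) *$Y$ is separable, $(Y,\le)$ is a vector lattice, and $y\mapsto y^+$ is Borel measurable.*

**Proof.** Let $s=\sum_nk_n$ with $k_n\in K$.

(i) Let $\rho$ be a complete invariant metric for $Y$. Grouping consecutive terms, we may assume that $\sum_n\rho(k_n,0)<\infty$. Then $\sigma(t)=\sum_nt_nk_n$ defines a continuous map $\sigma:\{0,1\}^{\mathbb N}\to Y$. The $G_\delta$ set $\sigma^{-1}(K)$ is dense, because it contains all finitely supported sequences. By Baire's theorem it meets its image under the homeomorphism $t\mapsto\mathbf 1-t$. For $t$ in the intersection, $s=\sigma(t)+\sigma(\mathbf 1-t)\in K$.

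(ii) We use the following variant of the topological zero-one law (cf. [8: Theorem 8.46]).

*Claim. Let $L\subset Y$ be a closed linear subspace and $D$ a dense subset of $L$. Let $\Phi:L\rightrightarrows Y$ have closed values and a Borel graph, and suppose that $\Phi(y)\subset\Phi(y-w)$ for all $y\in L$ and $w\in D$. Then $\Phi(y)=\Phi(-y)$ for all $y$ in a comeager subset of $L$.*

To prove the claim, let $(U_j)$ be a countable base of $Y$ and put

$$E_j=\{y\in L:\Phi(y)\cap U_j\ne\emptyset\}.$$

Each $E_j$ is analytic, and hence has the Baire property [8: Theorem 21.6]. Moreover, $E_j-D\subset E_j$. If $E_j$ is not meager in $L$, it is comeager in some nonempty open set $V\subset L$. It is then comeager in $V-w$ for every $w$ in a countable dense subset of $D$, and these translates cover $L$. So each $E_j$ is meager or comeager in $L$. Consequently there is a comeager set $G\subset L$ on which $\{j:y\in E_j\}$ does not depend on $y$. A closed set is determined by the basic open sets which it meets, so $\Phi$ is constant on $G$. The set $G\cap(-G)$ is as claimed.

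Since $a\wedge b=a-(a-b)^+$ and $Y$ is separable and metrizable, all lattice operations are Borel. For $u\in K$ put

$$u^\perp=\{y\in Y:|y|\wedge u=0\},\qquad\varphi_u(y)=y^+\wedge u .$$

The set $u^\perp$ is a linear subspace, and $\varphi_u$ is increasing and Borel. The element $|\varphi_u(y+w)-\varphi_u(y)|$ is at most $|w|$ by Birkhoff's inequalities. It is also at most $u$, because $0\le\varphi_u\le u$. Hence

$$\varphi_u(y+w)=\varphi_u(y)\qquad\forall\,y\in Y,\ w\in u^\perp. \tag{4}$$

By distributivity,

$$\varphi_u(y)\wedge\varphi_u(-y)=0,\qquad\varphi_u(y)\vee\varphi_u(-y)=|y|\wedge u. \tag{5}$$

We first show that $u^\perp$ is closed for every $u\in K$. By (4), the claim applies to $D=u^\perp$, $L=\operatorname{cl}D$ and $\Phi(y)=\{\varphi_u(y)\}$. For comeager many $y\in L$ we get $\varphi_u(y)=\varphi_u(-y)$, and then (5) gives $y\in u^\perp$. Thus $D$ is comeager in $L$. For each $z\in L$ the sets $D$ and $z-D$ therefore intersect, so $z\in D+D=D$. Hence $D=L$.

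Now take $u=s^-$, so that $s=s^+-u$ and $s^+\in u^\perp$. Let $D$ be the convex cone generated by $u$, $s^+$, $-s^+$ and all $k_n$, and let $L=\operatorname{cl}D$. The identities

$$-u=-s^++\sum_nk_n,\qquad-k_m=u-s^++\sum_{n\ne m}k_n$$

show that $L$ is a linear subspace. Since $D\subset K+u^\perp$, monotonicity and (4) give

$$0\le\varphi_u(y-w)\le\varphi_u(y)\qquad\forall\,y\in L,\ w\in D .$$

Hence $\Phi(y)=\varphi_u(y)^\perp$ satisfies $\Phi(y)\subset\Phi(y-w)$. Its values are closed by the preceding paragraph, and its graph $\{(y,z)\in L\times Y:|z|\wedge\varphi_u(y)=0\}$ is Borel. By the claim and (5), for comeager many $y\in L$,

$$\varphi_u(y)\in\varphi_u(-y)^\perp=\varphi_u(y)^\perp .$$

For these $y$ we have $\varphi_u(y)=0$ and, symmetrically, $\varphi_u(-y)=0$. So $y\in u^\perp$ by (5). As $u^\perp$ is closed, it follows that $L\subset u^\perp$. In particular $u\in u^\perp$, that is, $u=0$. Therefore $s=s^+\in K$ ∎

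The remaining results concern the sharpness of the assumptions on $K$ and $Y$. First, in a separable F-space, case (b) already includes every cone for which one Borel map on $Y$ has the property in (a). In particular, it includes every cone admitting a strictly increasing real Borel function.

**Proposition 4.** *Let $Y$ be a separable F-space. Then $K$ is series pointed if and only if there is a Borel map $T$ from $Y$ into a separable metric space such that no strictly decreasing sequence $(y_n)_{n\ge0}\subset Y$ satisfies $Ty_n\to Ty_0$.*

**Proof.** If $K$ is series pointed, take the identity map. Otherwise there is a series $\sum_{n\ge0}k_n=0$ in $K$ whose terms are not all zero. By pointedness infinitely many terms are nonzero, and we discard the others. Put $s_n=\sum_{j<n}k_j$. Any Borel map $T$ from $Y$ into a separable metric space has a continuous restriction to some dense $G_\delta$ set $G\subset Y$ [8: Theorem 8.38]. Choose $y\in\bigcap_{n\ge0}(G+s_n)$. The points $y_n=y-s_n$ lie in $G$, decrease strictly and converge to $y_0$. Hence $Ty_n\to Ty_0$ ∎

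Next, $G_\delta$ cannot be replaced in (c) by $F_\sigma$, and hence not by any higher Borel class. Nor can measurability be omitted in (d). The construction uses the classical diagonal argument for eventual domination of sequences.

**Proposition 5.** *Let $Y$ be an infinite-dimensional Banach space and $x\in X$. There are a $\sigma$-compact pointed convex cone $K$, an element $k^0\in K\setminus\{0\}$ and a nonempty compact convex set $M\subset Y$ such that $A=\{x\}\times M$ satisfies* (H0) *and* (H1) *but has no minimal point. The same $A$ and $k^0$ have these properties for a pointed convex cone $K'\supset K$ which orders $Y$ totally.*

**Proof.** Take a basic sequence $(e_n)_{n\ge0}$ in $Y$ with $\|e_n\|=2^{-n}$, and $y^*\in Y^*$ with $y^*(e_0)=1$ and $y^*(e_n)=0$ for $n\ge1$. The operator

$$J:\ell_1\to\ker y^*,\qquad Ju=\sum_{n\ge1}u_ne_n,$$

is injective. Closed balls of $\ell_1$ are compact for coordinatewise convergence, and $J$ is continuous on them for this topology. So the image $M$ of the closed unit ball is compact and convex. The set

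$$C=\{0\}\cup\big\{u\in\ell_1:\ \liminf_n2^nu_n>0\big\}$$

is a pointed convex cone, and $C\setminus\{0\}$ is the union of the coordinatewise compact sets

$$\big\{u:\ \|u\|_1\le m\ \text{ and }\ 2^nu_n\ge1/m\ \text{ for all }n\ge m\big\},\qquad m\ge1 .$$

Therefore $K=J(C)+[0,\infty)e_0$ is a $\sigma$-compact pointed convex cone. Put $k^0=e_0$. Condition (H0) holds because $y^*\ge0$ on $K$, $y^*=0$ on $M$ and $y^*(k^0)=1$.

Let $u^1,u^2,\dots$ belong to the unit ball of $\ell_1$. Choose $N_j$ with $\sum_{n\ge N_j}|u^j_n|\le2^{-j-1}$, and put

$$v_n=-2^{-n-1}-\sum_{j:\,N_j\le n}|u_n^j|\qquad(n\ge1).$$

Then $\|v\|_1\le1$, and $u^j_n-v_n\ge2^{-n-1}$ for $n\ge N_j$. So $Jv\in M$ and $Jv<Ju^j$ for all $j$. Thus every countable subset of $M$ has a strict lower bound in $M$. This proves (H1) and excludes minimal points.

Finally, by Zorn's lemma, $J(C)$ lies in a maximal pointed convex cone $Q\subset\ker y^*$. We have $Q\cup(-Q)=\ker y^*$, since for any other $y\in\ker y^*$ the larger cone $Q+[0,\infty)y$ would be pointed. Hence $K'=Q\cup\{y:y^*(y)>0\}$ orders $Y$ totally. As $K\subset K'$ and $y^*\ge0$ on $K'$, the preceding arguments apply to $K'$ as well ∎

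Finally, we determine exactly how far separability can be relaxed in case (c) when $Y$ is a Banach space.

**Theorem 6.** *For a Banach space $Y$ the following statements are equivalent:*

(i) *for every series pointed convex cone $K\subset Y$ and all $X$ and $k^0$, each set $A\subset X\times Y$ satisfying* (H0) *and* (H1) *has the minimal point property;*

(ii) *the same holds for every pointed convex $G_\delta$ cone $K\subset Y$;*

(iii) *there is no strictly decreasing family $(L_\alpha)_{\alpha<\omega_1}$ of closed linear subspaces of $Y$.*

**Proof.** The implication (i) $\Rightarrow$ (ii) follows from Proposition 3(i).

(iii) $\Rightarrow$ (i). If the minimal point property fails, take $(y_\alpha)_{\alpha<\omega_1}$ as in (3). Let $L_\alpha$ be the closed linear span of $\{y_\beta-y_\gamma:\beta,\gamma\ge\alpha\}$. These subspaces are nonzero and decrease with $\alpha$. By (iii), they are equal to one subspace $L$ for all $\alpha$ from some $\alpha_0$ on.

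Let $f\in L^*$ be nonnegative on $K\cap L$. The real function $\alpha\mapsto f(y_{\alpha_0}-y_\alpha)$ is nondecreasing on $[\alpha_0,\omega_1)$, and hence eventually constant. Thus $f$ vanishes on $L_\alpha=L$ for some $\alpha\ge\alpha_0$. By the separation theorem, $K\cap L$ is dense in $L$. This contradicts (1).

(ii) $\Rightarrow$ (iii). Suppose that $(L_\alpha)_{\alpha<\omega_1}$ is a strictly decreasing family of closed subspaces. Choose $e_\alpha\in L_\alpha\setminus L_{\alpha+1}$ and $f_\alpha\in Y^*$ with

$$\|f_\alpha\|=1,\qquad f_\alpha|_{L_{\alpha+1}}=0,\qquad f_\alpha(e_\alpha)>0 .$$

For $\alpha\le\omega_1$ put $N_\alpha=\bigcap_{\beta<\alpha}\ker f_\beta$, where $N_0=Y$. Then

$$K=\{0\}\cup\bigcup_{\alpha<\omega_1}\{y\in N_\alpha:f_\alpha(y)>0\}$$

is a pointed convex cone. Its complement is the union of the $F_\sigma$ set $N_{\omega_1}\setminus\{0\}$ and the sets

$$F_m=\bigcup_{\alpha<\omega_1}\{y\in N_\alpha:f_\alpha(y)\le-1/m\},\qquad m\ge1 .$$

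Since $f_\alpha$ vanishes on $N_\beta$ for $\beta>\alpha$, the closed sets forming $F_m$ have mutual distances at least $1/m$. So $F_m$ is closed, and $K$ is a $G_\delta$ set.

Put $k^0=e_0$ and $A=\{x\}\times\{e_\alpha:1\le\alpha<\omega_1\}$ for some $x\in X$. We have $e_\alpha\in N_\alpha$, and hence $e_\beta<e_\alpha$ for $\alpha<\beta$. Thus $A$ has no minimal point. It satisfies (H1) because countable subsets of $\omega_1$ are bounded. It satisfies (H0) because $f_0\ge0$ on $K$, $f_0=0$ on $P_Y(A)$ and $f_0(k^0)>0$. So (ii) fails ∎

Condition (iii) fails whenever $Y$ has an uncountable biorthogonal system, as one sees from the closed spans of the tails of a subsystem indexed by $\omega_1$. Under Martin's Maximum every non-separable Banach space has such a system [13], and so (i) and (ii) are then equivalent to separability. On the other hand, (iii) holds if $Y$ is hereditarily Lindelöf in its weak topology. Under the continuum hypothesis, Kunen's example (cf. [9]) is a non-separable Banach space with this property.
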